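# Emptying overfitted hidden Markov models: exact rates and the number of occupied states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden Markov model with $K$ states is fitted to data generated with $K^*<K$ states. Van Havre, Rousseau, White and Mengersen (2016) showed that a Dirichlet prior with a very large hyperparameter $\bar\alpha$ and a small one $\underline\alpha$ empties the extra states, at a polynomial rate slower than $n^{-1/2}$. We remove the need for a large $\bar\alpha$, weaken the constraint on $\underline\alpha$, and prove that each extra state has stationary weight of exact order $n^{-1/2}$. The result also covers diagonal priors. We then let $\underline\alpha$ decrease with $n$, and find the posterior limit laws of the extra weights and of the number of occupied states. Both are described by a pure birth process. For subexponentially decreasing $\underline\alpha$, the number of occupied states is consistent if and only if $\underline\alpha\log n\to0$. In particular, the conjecture of van Havre et al. that $\underline\alpha=\alpha_0/n$ gives consistency is true, even for Gaussian emissions with unknown means and variances.

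## 1 Introduction

In a finite state space hidden Markov model (HMM), an unobserved Markov chain $x_{1:n}$ on $[K]=\{1,\dots,K\}$ has transition matrix $Q=(q_{ij})$. Given the chain, the observations $y_{1:n}$ are independent, with
$$y_t\mid x_t=j\ \sim\ g_{\gamma_j},\qquad \gamma_j\in\Gamma\subset\mathbb R^d .$$
When the true number of states $K^*$ is unknown, one may take $K$ too large and rely on the prior to switch off the surplus. The likelihood cannot do this alone, because an extra state can either be emptied or be merged with a true one.

For mixtures, Rousseau and Mengersen (2011) proved that Dirichlet hyperparameters below $d/2$ empty the extra components at a rate close to $n^{-1/2}$. Components of small weight still receive observations, and under fixed priors the number of occupied components is typically inconsistent (Miller and Harrison, 2014; Alamichel et al., 2022). For Dirichlet process mixtures, Ascolani (2026) shows that this number grows at its prior rate, while Ohn and Lin (2023) control it with a concentration parameter depending on $n$.

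Less is known for HMMs, where chains that mix arbitrarily slowly lie close to the truth. Gassiat and Rousseau (2014) obtained posterior rates for the marginal densities, and a consistent order estimator, under priors that penalise such chains heavily. Building on this, van Havre et al. (2016, Theorem 2.1) proved posterior emptying. They observed that their lower bound on $\bar\alpha$ severely biases the estimated transitions. Their experiments favoured $\bar\alpha=1$ and $\underline\alpha=1/n$, which their theorem does not cover, and they conjectured that $\underline\alpha=\alpha_0/n$ makes the posterior mode of the number of occupied states consistent. Later work treats order selection by marginal likelihoods (Chen, Fuh and Kao, 2024), and maximum likelihood recovery of aggregated states from short independent sequences (Pham et al., 2026). To our knowledge, the emptying theorem of 2016 has not been improved in the literature.

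This paper has three aims. Section 2 gives the exact emptying rate for fixed hyperparameters. Section 3 treats vanishing hyperparameters and proves the conjecture. Section 4 compares the resulting limit law with published simulations. The proofs are in the appendices.

### 1.1 Notations and set-up

The observations lie in a Polish space $\mathcal Y$. The law $G_\gamma$ has a jointly measurable density $g_\gamma(y)$ with respect to a $\sigma$-finite measure $\lambda$, and $G_\gamma h=\int h\,dG_\gamma$. We write $\theta=(Q,\gamma_1,\dots,\gamma_K)$, and $\mu_Q$ for the stationary distribution of $Q$. The likelihood when $x_1\sim\mu$ is $f_n(y_{1:n}\mid\theta,\mu)$. In the fitted model, either $\mu=\mu_Q$, or $\mu$ is fixed with positive entries.

The data have the law $P^*$ of a stationary HMM with $K^*<K$ states. Its transition matrix $Q^*$ has positive entries and stationary distribution $\mu^*$. Its emission parameters $\gamma_a^*$ are distinct interior points of $\Gamma$. We put $\delta(\gamma)=1\wedge\min_a|\gamma-\gamma_a^*|$.

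The prior $\pi$ is as follows, with $0<\underline\alpha\le\bar\alpha$ and $\bar\alpha$ fixed.

- **(C1)** The rows of $Q$ are independent, and row $i$ is Dirichlet $\mathcal D(\alpha_{i1},\dots,\alpha_{iK})$. The *column prior* has $\alpha_{ij}=\bar\alpha$ for $j\le p$, where $1\le p\le K^*$. The *diagonal prior* has $\alpha_{ii}=\bar\alpha$. In both cases all other $\alpha_{ij}$ equal $\underline\alpha$.
- **(C2)** Independently of $Q$, the $\gamma_j$ are i.i.d. from a law $\pi_\gamma$ with a positive continuous density on $\Gamma$.

The posterior of $(\theta,x_{1:n})$ is $\pi(\cdot\mid y_{1:n})$. The ordered stationary weights are $\mu_{(1)}\ge\dots\ge\mu_{(K)}$, and $W=\sum_{k>K^*}\mu_{(k)}$ is the extra mass.

The number of occupied states $K_A$ is the number of distinct values in $x_{1:n}$ when $\mu=\mu_Q$. When $\mu$ is fixed we count the values in $x_{2:n}$, since $x_1$ can then take any value whatever $Q$ is.

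## 2 Asymptotic behaviour of the posterior distribution

We use the following conditions on the emissions.

- **B1** *Regularity.* Near each $\gamma_a^*$, the map $\gamma\mapsto g_\gamma$ is continuously differentiable in $L^1(\lambda)$, and $\|\sqrt{g_\gamma}-\sqrt{g_{\gamma_a^*}}\|_2=O(|\gamma-\gamma_a^*|)$. The functions $g_{\gamma_a^*}$ and $\partial_kg_{\gamma_a^*}$, for $a\le K^*$ and $k\le d$, are linearly independent.
- **B2** *Overlap.* For some $\delta_0>0$, the function
$$V(\gamma)=\sup\Big\{\int \frac{g_\gamma^2}{\sum_{a\le K^*}g_{\gamma_a'}}\,d\lambda:\ |\gamma'_a-\gamma_a^*|\le\delta_0\ \text{for all }a\Big\}$$
is finite with positive $\pi_\gamma$-probability.
- **B3** *Identifiability.* For every $\eta>0$ there is a bounded measurable $h:\mathcal Y\to\mathbb R^m$, for some $m$, such that for all probability vectors $w$ on $[K]$ and all $\gamma_1,\dots,\gamma_K\in\Gamma$,
$$\sum_jw_j\delta(\gamma_j)^2\le\eta+\Big|\sum_jw_jG_{\gamma_j}h-\sum_a\mu^*(a)G_{\gamma_a^*}h\Big|.\tag{2.1}$$
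- **B4** *Strong identifiability.* For some such $h$, (2.1) holds with $\eta=0$.

**Theorem 2.1.** *Assume B1, B2 and B4. Take the column or the diagonal prior, with fixed hyperparameters satisfying*
$$K^*\underline\alpha<d/2.\tag{2.2}$$
*Let $M_n\to\infty$. With posterior probability $1-o_p(1)$, there is a permutation $\sigma$ of $[K]$ such that*
$$\frac1{M_n\sqrt n}\le\mu_Q(\sigma(j))\le\frac{M_n}{\sqrt n}\qquad(j>K^*),$$
$$|q_{\sigma(a)\sigma(b)}-q^*_{ab}|+|\gamma_{\sigma(a)}-\gamma_a^*|\le\frac{M_n}{\sqrt n}\qquad(a,b\le K^*).$$
*Moreover, $\pi(K_A=K\mid y_{1:n})=1-o_p(1)$.*

The theorem extends to a mixture of the two priors on $Q$, whose posterior is a convex combination of the two posteriors. The choice $p=1$ and $\underline\alpha<d/\{2(K-1)\}$ requires no knowledge of $K^*$.

Theorem 2.1 of van Havre et al. (2016) concerns the column prior only, and differs in three further ways.

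1. It needs $\underline\alpha\{(K-K^*)^2-(K-2K^*-1)\}<d/2$. The factor in braces is at least $K^*+1$, so (2.2) is strictly weaker.
2. It needs a lower bound on $\bar\alpha$, which those authors evaluate at about $15{,}500$ for $K=10$. Here any $\bar\alpha\ge\underline\alpha$ is allowed.
3. It bounds $W$ from above by $M_nn^{-b}(\log n)^{b'}$ with $b<1/2$. Here the exponent is $1/2$, there is no logarithm, and the lower bound shows that the rate cannot be improved.

The assumptions are examined in Appendix B. Conditions A1–A3 of van Havre et al. imply B1 and B2. They also imply B4 for a continuous family with identifiable finite mixtures, if $\Gamma$ is compact or a tail condition holds. Gaussian location and Poisson families satisfy B1–B4 on their whole parameter space, with $V$ finite everywhere. Univariate Gaussians with unknown mean and variance satisfy B1–B3.

We now outline the proof, which is given in Appendix A. As in Rousseau and Mengersen (2011) and van Havre et al. (2016), prior masses are compared with a lower bound on the marginal likelihood. The tests of Gassiat and Rousseau (2014) lose power when $Q$ mixes slowly, which is why a large $\bar\alpha$ was needed. We instead test conditionally on the hidden path, where the observations are independent. It remains to bound the prior probability that the path has suitable transition counts. We do this by perturbing the counts along cycles and applying Whittle's formula. A regeneration argument gives a matching lower bound on the marginal likelihood. Both bounds are uniform as $\underline\alpha\to0$, which leads to the next section.

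## 3 Hyperparameters that decrease with the sample size

By Theorem 2.1, a fixed $\underline\alpha$ satisfying (2.2) eventually leaves all $K$ states occupied. We now take the column prior with $\underline\alpha=\underline\alpha_n$, where
$$\underline\alpha_n\to0,\qquad\log(1/\underline\alpha_n)=o(n).\tag{3.1}$$

**Theorem 3.1.** *Assume B1–B3, (3.1) and $\underline\alpha_n\log n\to0$. Then, for every $M_n\to\infty$,*
$$\pi(K_A\ne K^*\mid y_{1:n})=O_p(\underline\alpha_n\log n),\qquad \pi\big(W>e^{-1/(M_n\underline\alpha_n)}\mid y_{1:n}\big)=o_p(1).$$

For $\underline\alpha_n=\alpha_0/n$, a wrong number of occupied states has posterior probability $O_p(\log n/n)$, which proves the conjecture. The extra mass is then at most $e^{-n/M_n}$.

The next theorem covers the whole range (3.1). Let $E_{K^*},\dots,E_{K-1}$ be independent standard exponential variables, and set
$$\tau_{K^*}=0,\qquad\tau_k=\sum_{l=K^*}^{k-1}\frac{E_l}{l(K-l)}\quad(K^*<k\le K).$$
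These are the jump times of the birth process that starts at $K^*$ and moves from $l$ to $l+1$ at rate $l(K-l)$.

**Theorem 3.2.** *Assume B1, B4 and (3.1), and that $V$ is finite $\pi_\gamma$-almost everywhere. The following hold in $P^*$-probability.*

*(i) The posterior law of $\big(-\underline\alpha_n\log(\sqrt n\,\mu_{(k)})\big)_{k>K^*}$ converges weakly to the law of $(\tau_k)_{k>K^*}$.*

*(ii) If $\underline\alpha_n\log n\to c\in[0,\infty]$, the posterior law of $K_A$ converges to that of $\max\{k:\tau_k\le c/2\}$. For any sequence satisfying (3.1),*
$$\pi(K_A=K^*\mid y_{1:n})=n^{-K^*(K-K^*)\underline\alpha_n/2}+o_p(1).\tag{3.2}$$
*Thus $K_A$ is consistent if and only if $\underline\alpha_n\log n\to0$.*

*(iii) Let $\mu=\mu_Q$. Let $\vartheta$ be the parameter obtained by keeping the $K^*$ states of largest stationary weight and renormalising the rows. Up to relabelling, the posterior of $\vartheta$ merges in total variation with the posterior in the stationary $K^*$-state model with uniform rows and emission prior $\pi_\gamma$.*

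## 4 Verification: comparison with a large sample simulation

Table 1 of van Havre et al. (2016) reports MCMC frequencies for one Gaussian data set with $n=10^4$, $K^*=2$ and $K=4$. We compare them with Theorem 3.2(ii), evaluated at $c=\underline\alpha\log n$.

| $\underline\alpha$ | | $K_A=2$ | $K_A=3$ | $K_A=4$ |
|---|---|---|---|---|
| $0.01$ | limit law | 0.832 | 0.157 | 0.011 |
| | reported, $\bar\alpha=1$ | 0.878 | 0.113 | 0.009 |
| | reported, $\bar\alpha=4$ | 0.854 | 0.145 | 0.002 |
| | reported, $\bar\alpha=172$ | 0.965 | 0.035 | 0.000 |
| $1/n$ | limit law | 0.998 | 0.002 | 0.000 |
| | reported, all three $\bar\alpha$ | 1.000 | 0.000 | 0.000 |

No constant has been fitted. The agreement is close for moderate $\bar\alpha$, and poorer for $\bar\alpha=172$.

## 5 Discussion

Emptying does not require a prior that forces fast mixing. The hyperparameter $\underline\alpha$ has two separate roles. A small fixed value makes the extra weights vanish, whereas a value $o(1/\log n)$ is needed to leave the extra states without observations. Formula (3.2) shows how to choose $\underline\alpha$ for a given tolerance.

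We do not claim that (2.2) is the critical condition separating emptying from merging. The diagonal prior with vanishing $\underline\alpha$ is not covered either: its extra states become nearly absorbing, and Lemma A.3 does not extend as it stands.

## Appendix A: Proofs of the theorems

Throughout, B1–B3 hold and $n$ is large. Either $\underline\alpha$ is fixed, or the prior is the column prior and (3.1) holds. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $n$.

Write $r=K^*$, and put $p=r$ for the diagonal prior. Under the column prior, call an edge $(i,j)$ *costly* if $j>p$. Set
$$J=r(r-p),\qquad D=r(r-1+d),\qquad z_n=\underline\alpha^{J}\,n^{-\{D+r(K-r)\underline\alpha\}/2}.$$
Note that $\log(1/z_n)=o(n)$.

Let $\Pi_\mu$ be the joint prior of $(\theta,x_{1:n})$, and let $\Pi$ be the same law with $x_1$ uniform. Then $d\Pi_\mu=K\mu(x_1)\,d\Pi$, so $\Pi_\mu\le K\Pi$. With $f_n^*$ the true density, put
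$$\mathcal N(B)=\int_B\frac{\prod_tg_{\gamma_{x_t}}(y_t)}{f_n^*(y_{1:n})}\,d\Pi_\mu ,$$
and let $D_n$ be the total mass of $\mathcal N$. The posterior is $\mathcal N/D_n$.

For a path, let $N_{ij}$ be the number of transitions from $i$ to $j$. Put $N_i=\sum_jN_{ij}$, $F_{ij}=N_{ij}/(n-1)$ and $w_i=N_i/(n-1)$.

For an injection $\sigma:[r]\to[K]$ with image $S$, define
$$q^0_{ij}=\frac{q_{ij}1_{j\in S}}{Q(i,S)},\qquad\theta^0=(Q^0,\gamma_1,\dots,\gamma_K),\qquad\zeta=(q_{ij})_{i\in[K],\,j\notin S}.$$
By the Gamma representation of the Dirichlet law, $\theta^0$ and $\zeta$ are independent under $\pi$. Let $\Theta_\sigma(M)$ be the set where, for all $a,b\le r$ and $j\notin S$,
$$|q^0_{\sigma a,\sigma b}-q^*_{ab}|,\quad|\gamma_{\sigma a}-\gamma_a^*|,\quad q_{\sigma a,j}\ \le\ M/\sqrt n .$$
Call $\sigma$ *admissible* if $\underline\alpha$ is fixed or $[p]\subset S$.

### A.1 Prior estimates

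Say that $Q$ *fits $N$ with constant $A$* if
$$\frac{N_{ij}}{A(N_i+1)}\le q_{ij}\le A\,\frac{N_{ij}+1}{N_i+1}\qquad\text{for all }i,j.$$

**Lemma A.1.**

*(a) For $0\le l_{ij}\le u_{ij}$,*
$$\pi(l_{ij}\le q_{ij}\le u_{ij}\ \forall i,j)\lesssim\prod_{i,j}\{(2u_{ij})^{\alpha_{ij}}-l_{ij}^{\alpha_{ij}}\}.$$

*(b) There is $A_0$ such that, under $\Pi$ and given any path, $Q$ fits $N$ with constant $A_0$ with probability at least $1/2$.*

*(c) For fixed $M>0$, $\pi(\Theta_\sigma(M))\lesssim z_n$. This mass is $\asymp z_n$ if $S=[r]$, and is $o(z_n)$ if $\sigma$ is not admissible.*

*Proof.* (a) Write row $i$ as $(\xi_j/\xi)_j$, where the $\xi_j$ are independent Gamma$(\alpha_{ij})$ variables with sum $\xi$. The sum is independent of the row, and its shape lies in $[\bar\alpha,K\bar\alpha]$. Hence $P(1\le\xi\le2)\gtrsim1$. On this event the constraints give $\xi_j\in[l_{ij},2u_{ij}]$. Finally, the Gamma$(\alpha)$ density is at most $2\alpha t^{\alpha-1}$.

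(b) Given the path, the same representation holds with shapes $\alpha_{ij}+N_{ij}$. The mean of $q_{ij}$ is $\lesssim(N_{ij}+1)/(N_i+1)$, and the mean of $\xi$ is $\lesssim N_i+1$. Markov's inequality bounds both variables from above. If $N_{ij}\ge1$, Chernoff's bound gives $P(\xi_j\le tN_{ij})\le et$. A union bound concludes.

(c) The emission constraints have probability $\asymp n^{-rd/2}$. Near the corresponding row of $Q^*$, row $i$ of $Q^0$ has density
$$\asymp\prod_{j\in S}\alpha_{ij}\Big/\sum_{j\in S}\alpha_{ij}\ \lesssim\ \underline\alpha^{r-p},$$
with equal orders if $S=[r]$. The constraints on $Q^0$ therefore have probability $\lesssim\underline\alpha^Jn^{-r(r-1)/2}$, again with equal orders if $S=[r]$.

By (a), the constraints on $\zeta$ have probability $\lesssim\prod_{i\in S,j\notin S}n^{-\alpha_{ij}/2}$. This is at most $n^{-r(K-r)\underline\alpha/2}$, and is of smaller order if $\sigma$ is not admissible. For $S=[r]$, the reverse bound follows by requiring $\sum_{k\le r}\xi_k\ge1$ and $\xi_j\le M/\sqrt n$ for $j>r$, since $P(\xi_j\le t)\gtrsim t^{\underline\alpha}$ for $t\le1$. ∎

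### A.2 A lower bound on the marginal likelihood

Put $g_S=\sum_{i\in S}g_{\gamma_i}$. For $\kappa\in(0,1)$, consider the condition
$$q_{ij}\ge\kappa\ \ (i,j\in S),\qquad \min_{i\in[K]}q_{ii_0}\ge\kappa\ \text{ for some }i_0\in S.\tag{A.1}$$

**Lemma A.2.** *Given $\kappa$ and $V_0\ge1$, put $\kappa'=\kappa/(8K\sqrt{V_0})$. Suppose that (A.1) holds, and that $Q(j,S^c)\le\kappa'$ and $\int g_{\gamma_j}^2/g_S\,d\lambda\le V_0$ for all $j\notin S$. Then, for every initial state $i\in S$,*
$$\|f_n(\cdot\mid\theta,i)-f_n(\cdot\mid\theta^0,i)\|_1\le C\sqrt n\,\varepsilon,\qquad\varepsilon=\max_{k\in S}Q(k,S^c),$$
*where $C$ depends only on $\kappa$, $V_0$ and $K$.*

*Proof.* We may assume $\varepsilon<\kappa/4$. We use the splitting construction (Nummelin, 1978). At each step, both chains regenerate at $i_0$ with probability $\kappa/2$, and otherwise move with residual kernels $R$ and $R^0$. On $S\times S$,
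$$R^0\ge\kappa/2,\qquad(1-4\varepsilon/\kappa)R^0\le R\le R^0 .$$
Also $R(k,S^c)\le2Q(k,S^c)$ for all $k$. The regeneration times have the same law in the two models. Given these times, the observations form independent blocks, each started in $S$.

Let $f$ and $f^0$ be the two densities of a block of length $\ell$. Write $f=f_{[0]}+f_{[1]}+f_{[2]}$, according to whether the path makes zero, one, or at least two excursions outside $S$. Then
$$(1-4\ell\varepsilon/\kappa)f^0\le f_{[0]}\le f^0,\qquad\int f_{[2]}\le(2\ell\varepsilon)^2.$$

Write $f_{[1]}=\sum_{t,k}f_{t,k}$, where the excursion occupies the times $t,\dots,t+k-1$. Put $\bar g=\sum_{j\notin S}g_{\gamma_j}$. Fix the states outside this window and sum over those inside it. The window contributes at most $2\varepsilon(2\kappa')^{k-1}\prod\bar g(y_s)$ to $f_{t,k}$, and at least $(\kappa/2)^{k+1}\prod g_S(y_s)$ to $f^0$. Since $\bar g=0$ almost everywhere on $\{g_S=0\}$,
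$$f_{t,k}\le C\varepsilon(4\kappa'/\kappa)^{k-1}f^0\prod_{s=t}^{t+k-1}\frac{\bar g}{g_S}(y_s).$$
The marginal density of the window under $f^0$ is at most $\prod g_S(y_s)$, and $\int\bar g^2/g_S\le K^2V_0$. Thus $\|f_{t,k}/\sqrt{f^0}\|_2\le C\varepsilon2^{-k}$, and
$$\|\sqrt f-\sqrt{f^0}\|_2\le\|\sqrt{f_{[2]}}\|_2+\|\sqrt{f_{[0]}}-\sqrt{f^0}\|_2+\|f_{[1]}/\sqrt{f^0}\|_2\le C\ell\varepsilon .$$

The squared Hellinger distance is subadditive over independent blocks, and does not increase when the regeneration times are discarded. The sum of the squared block lengths is the sum over $t\le n$ of the length of the block containing $t$. Its mean is at most $4n/\kappa$. The Hellinger distance, and hence the $L^1$ distance, is therefore at most $C\sqrt n\,\varepsilon$. ∎

**Lemma A.3.** $z_n/D_n=O_p(1)$.

*Proof.* Take $\kappa=\min q^*_{ab}/2$, and $V_0\ge1$ with $\pi_\gamma(V\le V_0)>0$. For $0<t\le1$, let
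$$U_t=\Theta_{\rm id}(t)\cap\{V(\gamma_j)\le V_0,\ q_{j1}\ge1-\kappa'\ \text{ for all }j>r\}.$$
The second event is independent of the first, and its probability is bounded below. So $\pi(U_t)\ge c_tz_n$ for some $c_t>0$.

On $U_t$, Lemma A.2 applies with $\varepsilon\le Kt/\sqrt n$. By B1, the Hellinger affinity between the laws of $(x_{1:n},y_{1:n})$ under $(\theta^0,\mu^*)$ and under the truth is at least $(1-Ct^2/n)^{2n}$. Hence
$$\|f_n(\cdot\mid\theta,\mu^*)-f_n^*\|_1\le Ct\quad\text{on }U_t,$$
with $C$ free of $t$. The prior average $\bar f$ of these densities over $U_t$ thus satisfies $P^*(\bar f<f_n^*/2)\le2Ct$.

On $U_t$ we also have $\mu(a)\gtrsim1$ for $a\le r$; if $\mu=\mu_Q$, then (A.1) gives $\mu_Q(a)\ge\kappa^2$. Therefore $D_n\gtrsim\pi(U_t)\bar f/f_n^*$. Since $t$ is arbitrary, the lemma follows. ∎

### A.3 Testing given the hidden path

By the linear independence in B1, there are bounded functions $\tilde\phi_a:\mathcal Y\to\mathbb R$ and $\tilde\psi_a:\mathcal Y\to\mathbb R^d$ such that $\phi_a(\gamma)=G_\gamma\tilde\phi_a$ and $\psi_a(\gamma)=G_\gamma\tilde\psi_a$ satisfy
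$$\phi_a(\gamma_b^*)=1_{a=b},\quad\nabla\phi_a(\gamma_b^*)=0,\quad\psi_a(\gamma_b^*)=0,\quad\nabla\psi_a(\gamma_b^*)=1_{a=b}\,\mathrm{Id}.\tag{A.2}$$

We fix a small $\eta>0$. The requirements on $\eta$ below involve only $K$, the true parameter and these functions. We then take $h$ from B3, or from B4 when it is assumed.

Let $L=rK+2$. Let $\hat t$ be the vector of the averages over $t<n$ of
$$h(y_t),\qquad\tilde\psi_a(y_t),\qquad\tilde\phi_a(y_t)\tilde\phi_b(y_{t+1}),$$
and of the averages over $t\le n-L+1$ of $\prod_{k\le L}\tilde\phi_{a_k}(y_{t+k-1})$, for all words $a_{1:L}\in[r]^L$. Put
$$t^*=E^*\hat t,\qquad\Delta=\big|E(\hat t\mid x_{1:n},\gamma)-t^*\big| .$$
The quantity $\Delta$ depends only on the path and the emission parameters. By its definition,
$$\Psi_a=\sum_jw_j\psi_a(\gamma_j),\qquad\Phi_{ab}=\sum_{i,j}F_{ij}\phi_a(\gamma_i)\phi_b(\gamma_j)$$
satisfy $|\Psi_a|\le\Delta$ and $|\Phi_{ab}-\mu^*(a)q^*_{ab}|\le\Delta$.

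For a small constant $c_0>0$, define
$$\nu_n(B)=z_n^{-1}\int_Be^{-c_0n\Delta^2}d\Pi_\mu,\qquad\bar\nu_n(B)=z_n^{-1}\int_Be^{-c_0n\Delta^2}d\Pi .$$
Then $\nu_n\le K\bar\nu_n$.

**Lemma A.4.** *For every $s>0$ there are a constant $C_s$ and events $\Omega_n$, with $P^*(\Omega_n)\ge1-s$ for large $n$, such that $E^*[1_{\Omega_n}\pi(B\mid y_{1:n})]\le C_s\nu_n(B)$ for all $B$.*

*Proof.* The true chain is uniformly ergodic, so $E^*|\hat t-t^*|^2\lesssim1/n$. Let $\Omega_n=\{|\hat t-t^*|\le R/\sqrt n,\ D_n\ge z_n/R\}$. By Lemma A.3, it has the required probability for large $R$.

Given $(\theta,x_{1:n})$, the observations are independent, and changing one of them changes $\hat t$ by $O(1/n)$. McDiarmid's inequality and the bound $(u-v)_+^2\ge u^2/2-v^2$ give
$$P(|\hat t-t^*|\le R/\sqrt n\mid\theta,x_{1:n})\le C_Re^{-c_0n\Delta^2},$$
with $c_0$ free of $R$. By Fubini's theorem, $E^*[1_{\Omega_n}\mathcal N(B)]\le C_Rz_n\nu_n(B)$. ∎

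Since $\log(1/z_n)=o(n)$, there is $c_1>0$ such that
$$\bar\nu_n(B)\le z_n^{-1}\sum_{1\le k\le\eta\sqrt n}e^{-c_0(k-1)^2}\,\Pi(B,\ k-1\le\sqrt n\Delta\le k)+e^{-c_1n}.\tag{A.3}$$

### A.4 The prior mass of paths with small $\Delta$

Suppose that $\Delta\le\eta$. Then (2.1) gives $\sum_jw_j\delta(\gamma_j)^2\le2\eta$. Let the *class* $\chi(j)$ of state $j$ be the index of a true parameter nearest to $\gamma_j$.

**Heavy edges.** We have $|\phi_a(\gamma_j)-1_{\chi(j)=a}|\le C\delta(\gamma_j)$. So the frequency of each word of length $L$ in $(\chi(x_t))_t$ is within $C(\sqrt\eta+1/n)$ of its probability under the true chain. Let $\beta_0>0$ be the least of these probabilities. For $\eta$ small, every word has frequency at least $\beta_0/2$.

Put $\beta=\beta_0/(4K^L)$, and let $H=\{(i,j):F_{ij}\ge\beta\}$ be the set of *heavy* edges. A word has at most $K^L$ preimages under $\chi$. Therefore:

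> **(L)** Every word over $[r]$ of length at most $L$ is the image under $\chi$ of a walk along heavy edges.

For each $a$, choose a state $\sigma a$ of class $a$ from which a heavy edge starts. Then $w_{\sigma a}\ge\beta$. Any endpoint $j$ of a heavy edge has $w_j\ge\beta/2$, so
$$|\gamma_j-\gamma^*_{\chi(j)}|\le\rho:=2\sqrt{\eta/\beta}.\tag{A.4}$$
On the balls of radius $\rho$ around the true parameters, let $\omega$ bound the deviations of $\phi_a$, $\psi_a$ and their gradients from the values (A.2). We can make $\omega$ as small as we wish by the choice of $\eta$.

Under the column prior, at least $r-p$ classes contain no state of $[p]$. By (L), each of them receives a heavy edge from each of the $r$ classes. Hence **$H$ contains at least $J$ costly edges**. For the diagonal prior, $J=0$.

**Cycles.** For a $K\times K$ matrix $Z$, let $\chi_*Z$ be the $r\times r$ matrix of its sums over pairs of classes. Put $I=r(r-1)$. The $r\times r$ matrices whose $a$th row and $a$th column have equal sums, for each $a$, form a space of dimension $I+1$. This space is spanned by the count matrices of simple directed cycles, loops included.

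Repeat such a cycle $K$ times and lift it by (L). Among the $K+1$ states at which a repetition begins or ends, two coincide. This yields a closed heavy walk, of length at most $rK$, whose counts project onto a positive multiple of the cycle.

We can thus choose closed heavy walks with count matrices $C_0,\dots,C_I$ and lengths $\ell_0,\dots,\ell_I\le rK$, whose projections are linearly independent. Set
$$Z_k=\ell_0C_k-\ell_kC_0\qquad(1\le k\le I).$$
Each $Z_k$ is an integer matrix supported on $H$, with entries bounded by $(rK)^2$. Its entries sum to zero, and its row sums equal its column sums. The matrices $\chi_*Z_k$ are linearly independent.

Make these choices by a fixed rule, and call $\mathfrak t=(\chi,\sigma,H,Z_1,\dots,Z_I)$ the *type*. The possible types form a finite set that depends on neither $n$ nor $\eta$.

**Lemma A.5.** *Fix a type $\mathfrak t$, with $S=\sigma([r])$. Let $\mathcal E$ be a set of count matrices with heavy set $H$, and let $\Lambda\subset\Gamma^{S^c}$ be measurable. Let $\mathcal Q$ be the set of $Q$ that fit some $N\in\mathcal E$ with constant $4A_0$. Uniformly in $\mathcal E$, $\Lambda$ and $n^{-1/2}\le\varepsilon\le\eta$,*
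$$\Pi(\Delta\le\varepsilon,\ \text{type }\mathfrak t,\ N\in\mathcal E,\ \gamma_{S^c}\in\Lambda)\lesssim\varepsilon^D\,\pi(\gamma_{S^c}\in\Lambda)\,\pi(\mathcal Q).$$

*Proof. Step 1: shifting the counts.* We use Whittle's (1955) formula in its spanning tree form, which is the BEST theorem. Let $N$ be a nonnegative integer matrix with $\sum_j(N_{ij}-N_{ji})=1_{i=u}-1_{i=v}$ for all $i$. The number of paths from $u$ to $v$ with counts $N$ is
$$\mathsf T_v(N)\,\frac{\prod_iN_i!}{\prod_{i,j}N_{ij}!},\qquad\mathsf T_v(N)=\sum_{\mathcal T}\prod_{(i,j)\in\mathcal T}\frac{N_{ij}}{N_i},$$
where $\mathcal T$ runs over the spanning trees of $\{i:N_i>0\}\cup\{v\}$ directed towards $v$. Integrating out $Q$ gives
$$P(u,v,N):=\Pi(x_1=u,x_n=v,N)=\frac{\mathsf T_v(N)}K\prod_i\frac{\prod_jb_{\alpha_{ij}}(N_{ij})}{b_{\alpha_{i\cdot}}(N_i)},$$
where $\alpha_{i\cdot}=\sum_j\alpha_{ij}$ and $b_\alpha(k)=\prod_{l=1}^k\{1+(\alpha-1)/l\}$. For $1\le k\le k'\le2k$, we have $1/2\le b_\alpha(k')/b_\alpha(k)\le e^\alpha$.

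For $z\in\mathbb Z^I$, put $N^z=N+\sum_kz_kZ_k$. This matrix has the same total as $N$ and satisfies the same balance equations. There is a constant $\beta'>0$ such that $N/2\le N^z\le2N$ entrywise whenever $N\in\mathcal E$ and $|z|\le\beta'n$. Each factor above then changes by a bounded ratio, uniformly in $\underline\alpha\le\bar\alpha$. Hence
$$P(u,v,N)\lesssim n^{-I}\sum_{|z|\le\beta'n}P(u,v,N^z).\tag{A.5}$$

*Step 2: few shifts have the right moments.* Let $\mathcal G$ be the set of pairs $(N,\gamma)$ such that $N\in\mathcal E$, (A.4) holds at the endpoints of $H$, and
$$|\Psi_a|\le\varepsilon,\qquad|\Phi_{ab}-\mu^*(a)q^*_{ab}|\le\varepsilon\qquad\text{for all }a,b.$$
Fix $N'$ and $\gamma_{S^c}$. Consider two points $(z,\gamma_S)$ and $(\tilde z,\tilde\gamma_S)$ of the set
$$\{(z,\gamma_S):((N')^{-z},\gamma)\in\mathcal G\}.$$
Let $F,\tilde F$ be their frequency matrices, and put $s_1=|\gamma_S-\tilde\gamma_S|$ and $s_2=|z-\tilde z|/n$. The matrix $F-\tilde F$ is supported on $H$, and $|F-\tilde F|\asymp|\chi_*(F-\tilde F)|\asymp s_2$. Changing first $\gamma_S$ and then $F$, we get from (A.2) and (A.4)
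$$\Psi_a-\tilde\Psi_a=w_{\sigma a}(\gamma_{\sigma a}-\tilde\gamma_{\sigma a})+O(\omega(s_1+s_2)),$$
$$\Phi-\tilde\Phi=\chi_*(F-\tilde F)+O(\omega(s_1+s_2)).$$
Thus $s_1+s_2\le C\varepsilon+C\omega(s_1+s_2)$, with $C$ free of $\eta$. For $\eta$ small, this gives $s_1+s_2\le2C\varepsilon$. The prior density is bounded near the true parameters, so
$$\sum_z\int1_{\mathcal G}((N')^{-z},\gamma)\,\pi(d\gamma_S)\lesssim(n\varepsilon)^I\varepsilon^{rd}.\tag{A.6}$$

*Step 3: summation.* The path and $\gamma$ are independent under $\Pi$. The probability to be bounded is therefore at most
$$\sum_{u,v,N}P(u,v,N)\int1_\Lambda(\gamma_{S^c})1_{\mathcal G}(N,\gamma)\,\pi(d\gamma).$$
Insert (A.5), substitute $N'=N^z$, and apply (A.6). This gives the bound
$$C\varepsilon^{I+rd}\,\pi(\gamma_{S^c}\in\Lambda)\,\Pi(N\in\mathcal E^+),$$
where $\mathcal E^+$ consists of the count matrices lying entrywise within a factor 2 of an element of $\mathcal E$. Lemma A.1(b) gives $\Pi(N\in\mathcal E^+)\le2\pi(\mathcal Q)$. Finally, $I+rd=D$. ∎

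Every $Q\in\mathcal Q$ has $q_{ij}\ge c_2$ on $H$, for a constant $c_2>0$. In Lemma A.1(a), each costly heavy edge therefore contributes a factor
$$2^{\underline\alpha}-c_2^{\underline\alpha}\lesssim\underline\alpha.\tag{A.7}$$

### A.5 Localisation of the posterior

**Lemma A.6.** *Assume B4 and $\limsup r\underline\alpha<d/2$. Then*
$$\lim_{M\to\infty}\limsup_{n\to\infty}E^*\pi\Big(\theta\notin\bigcup_{\sigma\ \rm admissible}\Theta_\sigma(M)\ \Big|\ y_{1:n}\Big)=0 .$$

*Proof.* Fix a type, and let $\varepsilon=k/\sqrt n\le\eta$ with $k\ge1$. For $j\notin S$, let $l_j\ge0$ be the least integer with $w_j\le\bar w_j:=2^{l_j}/\sqrt n$. Note that $\bar w_j\le2$. We apply Lemma A.5 with the $l_j$ fixed.

If $\Delta\le\varepsilon$, then $\delta(\gamma_j)^2\le2\varepsilon/\bar w_j$ for $j\notin S$. This follows from B4 when $l_j\ge1$, and is trivial when $l_j=0$. These inequalities define a set $\Lambda$ of prior mass $\lesssim\prod_{j\notin S}(\varepsilon/\bar w_j)^{d/2}$.

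For $i\in S$ and $j\notin S$, we have $N_i\ge\beta(n-1)$ and $N_{ij}\le N_j+1$. So $q_{ij}\lesssim\bar w_j$ on $\mathcal Q$. If $(i,j)\notin H$, this edge contributes a factor $\lesssim\bar w_j^{\underline\alpha}$ in Lemma A.1(a). If $(i,j)\in H$, then $\bar w_j\ge\beta/2$, and the same factor can be inserted at the cost of a constant. Together with (A.7), this gives $\pi(\mathcal Q)\lesssim\underline\alpha^J\prod_{j\notin S}\bar w_j^{r\underline\alpha}$. Therefore
$$\Pi\big(\Delta\le k/\sqrt n,\ \mathfrak t,\ (l_j)\big)\lesssim z_n\,k^{D+d(K-r)/2}\prod_{j\notin S}2^{-l_j(d/2-r\underline\alpha)} .$$

After insertion in (A.3), the series over $k$ and $(l_j)$ converges uniformly in $n$. So $\bar\nu_n$ has bounded total mass. Moreover, let $B_M$ be the event that $\Delta\le M/\sqrt n$ and $w_j\le M/\sqrt n$ for all $j\notin S$. Then
$$\lim_{M\to\infty}\limsup_n\bar\nu_n(B_M^c)=0.$$

On $B_M$, with $s=\max_a|\gamma_{\sigma a}-\gamma_a^*|$ and constants free of $M\ge1$,
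$$\Psi_a=w_{\sigma a}(\gamma_{\sigma a}-\gamma^*_a)+O(\omega s+M/\sqrt n),\qquad\Phi_{ab}=F_{\sigma a,\sigma b}+O(s+M/\sqrt n).$$
For $\eta$ small, the first relation gives $s\lesssim M/\sqrt n$. The second then shows that the rows $(N_{ij}/N_i)_j$, $i\in S$, are within $CM/\sqrt n$ of the rows of $Q^*$, relabelled by $\sigma$ and completed by zeros.

Under $\Pi$, given the path and $\gamma$, each $q_{ij}$ with $i\in S$ has mean $N_{ij}/N_i+O(1/n)$ and variance $O(1/n)$. By Chebyshev's inequality, $\theta\in\Theta_\sigma(C'M)$ except with conditional probability $O(M^{-2})$. Lemma A.4 now gives the result with the union taken over all $\sigma$.

Finally, $\nu_n\le\Pi_\mu/z_n$, so Lemmas A.1(c) and A.4 remove the inadmissible $\sigma$. ∎

The last argument also gives a transfer principle, under the hypotheses of Lemma A.6:

> **(T)** If $\Pi_\mu(B_n\mid\Theta_\sigma(M))\to0$ for every $M$ and every admissible $\sigma$, then $\pi(B_n\mid y_{1:n})=o_p(1)$.

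Write $\pi_\sigma=\pi(\cdot\mid\Theta_\sigma(M))$. For admissible $\sigma$, this law has the following properties.

- **(P1)** $\theta^0$ and $\zeta$ are independent, and so are the rows of $Q$. The rows and emission parameters of the states outside $S$ keep their prior law.
- **(P2)** For $i\in S$, the vector $(q_{ij})_{j\notin S}$ has density proportional to $(1+o(1))\prod_jt_j^{\alpha_{ij}-1}$, uniformly on $[0,M/\sqrt n]^{K-r}$.
- **(P3)** For small $\kappa$, condition (A.1) holds with probability as close to one as we wish, uniformly in large $n$. When $\underline\alpha\to0$, take $i_0=1$.

For $j\notin S$, let $m_j$ be the largest product of transition probabilities along a simple path that starts in $S$, then stays outside $S$, and ends at $j$.

**Lemma A.7.** *Under (A.1), $\mu_Q(i)\ge\kappa^2$ for $i\in S$, and $\mu_Q(j)\asymp m_j$ for $j\notin S$. A chain started in $S$ visits $j$ within $n$ steps with probability at most $Cnm_j$. From any start, it avoids $j$ for $n$ steps with probability at most $e^{-nm_j/C}$, for large $n$. The constants depend only on $\kappa$ and $K$.*

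*Proof.* Passing through $i_0$, the chain reaches any given state of $S$ in two steps with probability at least $\kappa^2$. It can then follow the best path to $j$. This gives the lower bounds on $\mu_Q$. It also shows that each stretch of $K+2$ steps visits $j$ with conditional probability at least $\kappa^2m_j$, which proves the avoidance bound.

Now consider a walk that starts in $S$, then stays outside $S$, and ends at $j$. Cutting it at last exits writes it as a simple path with a closed walk in $S^c$ attached at each vertex after the first. Since $Q(i,S^c)\le1-\kappa$, the closed walks at a vertex have total weight at most $1/\kappa$. All such walks to $j$ therefore have total weight at most $Cm_j$.

For a chain started in $S$, decomposing at the last visit to $S$ gives $P(x_t=j)\le Cm_j$ for every $t$. Summing over $t$, or letting $t\to\infty$, gives the two upper bounds. ∎

### A.6 Proof of Theorem 2.1

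On $\Theta_\sigma(M)$, the parameters of the states in $S$ are within $O(n^{-1/2})$ of the truth, and
$$q_{\sigma(1),j}\le m_j\le M/\sqrt n\qquad(j\notin S).$$
By (P2), $\sqrt n\,q_{\sigma(1),j}$ has a limit law under $\pi_\sigma$ with no atom at zero. By (P3) and Lemma A.7, both $\sqrt n\,\mu_Q(j)$ and its inverse are bounded in probability. Since $nm_j\to\infty$ in probability, every state is visited with probability tending to one. Principle (T) transfers these statements to the posterior. ∎

### A.7 Proof of Theorem 3.1

Here $z_n\asymp\underline\alpha^Jn^{-D/2}$. Lemma A.5 and (A.7) give $\Pi(\Delta\le\varepsilon)\lesssim\varepsilon^D\underline\alpha^J$. By (A.3), $\bar\nu_n$ has bounded total mass.

Let $B$ be the event that $\Delta>\eta$ or that the path uses more than $J$ distinct costly edges. On $B\cap\{\Delta\le\eta\}$, there are $J$ costly heavy edges and one further costly edge with $N_{ij}\ge1$. For this edge, a fitting $Q$ has $q_{ij}\ge1/(4A_0n)$. Its factor in Lemma A.1(a) is
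$$2^{\underline\alpha}-(4A_0n)^{-\underline\alpha}\lesssim\underline\alpha\log n.$$
Summing over the types and the choices of this edge, Lemma A.5 and (A.3) yield
$$\bar\nu_n(B)\lesssim\underline\alpha\log n+e^{-c_1n}\lesssim\underline\alpha\log n.\tag{A.8}$$

We now work on $B^c$. Let $O$ be the set of values of $x_{2:n}$, and let $U=[r]\setminus\chi([p])$. By (L), each pair in $[r]\times U$ is the image of a costly edge used by the path. At most $r(r-p)$ costly edges are used, and $|U|\ge r-p$. So $|U|=r-p$, and $\chi$ maps the used costly edges bijectively onto $[r]\times U$.

Let $b\in U$. The two edges in a heavy lift of the word $bbb$ must coincide, so they form a loop at some state $j_b$. Lifting the word $abb$ shows that the unique used edge over $(a,b)$ ends at $j_b$. Hence
$$O\subset[p]\cup\{j_b:b\in U\}.$$
The right side has $r$ elements, and $O$ meets every class. Thus $|O|=r$ and $[p]\subset O$. For fixed $\mu$, the first assertion follows from (A.8) and Lemma A.4.

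Next, let $j\notin O$. Then $\alpha_{ij}=\underline\alpha$ and $N_{ij}=0$ for all $i$. Under $\Pi$, given the path and $\gamma$, the variable $q_{ij}$ is stochastically smaller than under the prior. Its mean is at most $\underline\alpha/\bar\alpha$. Also $\mu_Q(j)\le\max_iq_{ij}$. When $\mu=\mu_Q$, it follows that
$$\nu_n(B^c,\ x_1\notin O)=\int_{B^c\cap\{x_1\notin O\}}K\mu_Q(x_1)\,d\bar\nu_n\lesssim\underline\alpha .$$
This proves the first assertion in the stationary case too.

Finally, $W\le\sum_{j\notin O}\max_iq_{ij}$ on $B^c$. By Lemma A.1(a), the conditional $\Pi$-probability of $W>t$ is $\lesssim2^{\underline\alpha}-(t/K)^{\underline\alpha}$. This tends to zero for $t=e^{-1/(M_n\underline\alpha)}$, and Lemma A.4 concludes. ∎

### A.8 Proof of Theorem 3.2

Fix $M$ and an admissible $\sigma$.

*Step 1: limits under the localised prior.* For $j\notin S$, put
$$E_{ij}=-\underline\alpha\log(\sqrt n\,q_{ij})\quad(i\in S),\qquad E_{ij}=-\underline\alpha\log q_{ij}\quad(i\notin S).$$
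Under $\pi_\sigma$, these converge jointly to independent standard exponential variables. For $i\in S$, this follows from (P2) and $M^{\underline\alpha}\to1$. For $i\notin S$, write $q_{ij}=\xi_j/\xi$ as in Lemma A.1. The variables $\xi_j^{\underline\alpha}$, $j\notin S$, are independent and asymptotically uniform on $[0,1]$, while $\log\xi$ is tight.

The variable $T_j=-\underline\alpha\log(\sqrt n\,m_j)$ is a function of $\zeta$. It is the shortest distance from $S$ to $j$ for the edge lengths $E_{ij}$. In the limit, once $l$ states have been reached, $l(K-l)$ exponential edges lead to new states. By lack of memory, the ordered $T_j$ converge in law to $(\tau_k)_{k>r}$. This is the usual description of first passage percolation on a complete graph (see Janson, 1999).

By (P3) and Lemma A.7,
$$-\underline\alpha\log(\sqrt n\,\mu_Q(j))=T_j+o_p(1)\qquad(j\notin S),$$
and $S$ carries the $r$ largest weights with probability tending to one. Moreover,
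$$nm_j=\exp\{(\tfrac12\underline\alpha\log n-T_j)/\underline\alpha\},$$
and the limit law of $T_j$ is continuous on $(0,\infty)$.

All entries of $\zeta$ tend to zero in probability. So, with probability tending to one, $x_2\in S$, and also $x_1\in S$ when $\mu=\mu_Q$. If $\underline\alpha\log n\to c$, Lemma A.7 now shows that
$$K_A=r+\#\{j\notin S:T_j\le c/2\}$$
with probability tending to one under $\Pi_\mu(\cdot\mid\Theta_\sigma(M))$.

*Step 2: the data carry no information on $\zeta$.* Let $\mu^0=\mu$ if $\mu$ is fixed. Otherwise let $\mu^0$ be the image of $\mu^*$ under $\sigma$. We claim that
$$\int\|f_n(\cdot\mid\theta,\mu)-f_n(\cdot\mid\theta^0,\mu^0)\|_1\,d\pi_\sigma\to0.\tag{A.9}$$
By Step 1, both $\sqrt n\max_{i\in S}Q(i,S^c)$ and $\max_{i\notin S}Q(i,S^c)$ tend to zero in probability. The $V(\gamma_j)$, $j\notin S$, are almost surely finite, with a law free of $n$. So (P3) and Lemma A.2 give the convergence for initial states in $S$.

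For an initial state outside $S$, the first transitions under $Q$ and $Q^0$ differ by $o_p(1)$ in total variation, and Lemma A.2 applies from time 2. In the stationary case we also have $\mu_Q\to\mu^0$ in probability, because $\mu_Q(S^c)\to0$ and the block of $Q$ on $S$ tends to $Q^*$. The integrand is bounded, so (A.9) follows.

By Fubini's theorem and Lemma A.1(c), uniformly over sets $B$ of parameters,
$$\mathcal N(B\cap\Theta_\sigma(M))=\pi(\Theta_\sigma(M))\int_B\frac{f_n(y_{1:n}\mid\theta^0,\mu^0)}{f_n^*(y_{1:n})}\,d\pi_\sigma+o_p(z_n).\tag{A.10}$$
If $B$ depends only on $\zeta$, then by (P1) the right side equals $\pi_\sigma(B)\,\mathcal N(\Theta_\sigma(M))+o_p(z_n)$.

*Step 3: proof of (i) and (ii).* Let $B_n$ be the event that the vector in (i) lies in a given continuity set of its proposed limit, or that $K_A$ takes a given value. Let $b$ be the proposed limiting probability.

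By Step 1, $B_n$ agrees with an event depending only on $\zeta$, up to a set of probability $o(1)$ under $\Pi_\mu(\cdot\mid\Theta_\sigma(M))$. The $\pi_\sigma$-probability of that event tends to $b$. Since $E^*\mathcal N\le\Pi_\mu$, Step 2 gives
$$\mathcal N(B_n\cap\Theta_\sigma(M))=b\,\mathcal N(\Theta_\sigma(M))+o_p(z_n).$$

For large $n$, the sets $\Theta_\sigma(M)$ with $\sigma$ admissible are disjoint. Indeed $1\in S$, so the first row of $Q$ determines $S$, and the emission parameters then determine $\sigma$. Sum over $\sigma$, divide by $D_n$ using Lemma A.3, and let $M\to\infty$ using Lemma A.6. This gives $\pi(B_n\mid y_{1:n})\to b$ in probability.

Since $P(\tau_{r+1}>c/2)=e^{-r(K-r)c/2}$, formula (3.2) follows by passing to subsequences along which $\underline\alpha\log n$ converges in $[0,\infty]$.

*Step 4: proof of (iii).* On $\Theta_\sigma(M)$, outside a set of vanishing posterior probability, $\vartheta$ equals $((q^0_{\sigma a,\sigma b}),(\gamma_{\sigma a}))$ up to relabelling. Under $\pi_\sigma$, this parameter has density $1+o(1)$ with respect to the uniform law on a neighbourhood $\mathcal B_{n,M}$ of the truth. This neighbourhood does not depend on $\sigma$. Also $f_n(\cdot\mid\theta^0,\mu^0)=f_n(\cdot\mid\vartheta,\mu^*)$.

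Let $P_{n,M}$ be the law on $\mathcal B_{n,M}$ with density proportional to $f_n(y_{1:n}\mid\vartheta,\mu^*)$. By (A.10) and Lemmas A.3 and A.6, the total variation distance between $P_{n,M}$ and the posterior of $\vartheta$ tends to zero in probability, as $n\to\infty$ and then $M\to\infty$.

The proofs of Lemmas A.1–A.6 and of (A.10) also apply when $K=p=r$ and $\bar\alpha=1$. In that case $S^c$ is empty and $\underline\alpha$ plays no role. The posterior in the $K^*$-state model is therefore approximated by the same laws $P_{n,M}$, and the triangle inequality proves (iii). ∎

## Appendix B: Checking the assumptions

Condition A1 of van Havre et al. (2016) makes $\gamma\mapsto g_\gamma$ twice continuously differentiable in $L^1$ near each $\gamma_a^*$. It also makes the Kullback–Leibler divergence, and hence the squared Hellinger distance, $O(|\gamma-\gamma_a^*|^2)$. Their A2 bounds $g_\gamma/\sum_ag_{\gamma'_a}$ for $\gamma$ in an open set, which gives B2.

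Their A3 can be written as follows. Let $J_0,J_1,\dots,J_r$ partition $[K]$, with $J_1,\dots,J_r$ nonempty. Suppose that
$$\sum_{j\in J_0}e_jg_{\gamma_j}+\sum_{a\le r}\Big(s_ag_{\gamma_a^*}+b_a^\top\nabla g_{\gamma_a^*}+\sum_{j\in J_a}v_j^\top D^2g_{\gamma_a^*}v_j\Big)=0,\tag{B.1}$$
where $e_j\ge0$ and $\delta(\gamma_j)>0$ for $j\in J_0$. Then all $e_j$, $s_a$, $b_a$ and $v_j$ vanish. This includes the linear independence in B1.

**Lemma B.1.** *Let $\Gamma$ be closed. Let $\gamma\mapsto g_\gamma$ be continuous in $L^1$, and twice continuously differentiable near the $\gamma_a^*$. Assume A3, and that finite mixtures are identifiable. If $\Gamma$ is unbounded, assume that there are measurable sets $\mathcal Y_l\uparrow\mathcal Y$ with $G_\gamma(\mathcal Y_l)\to0$ as $|\gamma|\to\infty$, for each $l$. Then B4 holds.*

*Proof.* We adapt the compactness argument of Chen (1995). Let $(h_k)$ enumerate the indicators of the sets $A\cap\mathcal Y_l$, with $A$ in a countable generating algebra. Take $\mathcal Y_l=\mathcal Y$ if $\Gamma$ is compact. These functions separate the elements of $L^1$.

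Suppose that B4 fails for $h=m(h_1,\dots,h_m)$, for every $m$. Then there are $(w,\gamma)$, depending on $m$, such that $u_m=\sum_jw_jg_{\gamma_j}-\sum_a\mu^*(a)g_{\gamma_a^*}$ satisfies
$$\max_{k\le m}\Big|\int h_ku_m\,d\lambda\Big|<\frac1m\sum_jw_j\delta(\gamma_j)^2.\tag{B.2}$$
Along a subsequence, $w$ converges and each $\gamma_j$ converges in $\Gamma\cup\{\infty\}$. Let $J_a=\{j:\gamma_j\to\gamma_a^*\}$, and let $J_0$ hold the other indices. Passing to the limit in (B.2), identifiability shows that each $J_a$, $a\ge1$, is nonempty. Put
$$R_m=\sum_{J_0}w_j+\sum_a\Big\{\Big|\sum_{J_a}w_j-\mu^*(a)\Big|+\Big|\sum_{J_a}w_j(\gamma_j-\gamma_a^*)\Big|+\sum_{J_a}w_j|\gamma_j-\gamma_a^*|^2\Big\}.$$
Then $R_m\ge\sum_jw_j\delta(\gamma_j)^2>0$.

Expand $u_m/R_m$ to second order around the $\gamma_a^*$, and extract a subsequence along which the coefficients converge. The terms with $\gamma_j\to\infty$ vanish against each $h_k$. So (B.2) yields a relation (B.1) among the other terms. By A3, all limiting coefficients are zero, except possibly the limits of $w_j/R_m$ with $\gamma_j\to\infty$. These are zero as well, because
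$$\sum_{J_0}w_j+\sum_a\Big\{\sum_{J_a}w_j-\mu^*(a)\Big\}=0.$$
This contradicts the definition of $R_m$. ∎

**Gaussian location and Poisson families.** Divide (B.1) by the centred Gaussian density, or take generating functions in the Poisson case. The relation becomes a sum of polynomials times distinct exponentials, so each polynomial vanishes. This gives A3 and identifiability. Bounded sets serve as the $\mathcal Y_l$, with $\Gamma=\mathbb R^d$ or $[0,\infty)$, and B4 passes to subsets of $\Gamma$. Finally, $\int g_\gamma^2/g_{\gamma'}$ equals $e^{|\gamma-\gamma'|^2}$ for identity covariance, and $e^{(\gamma-\gamma')^2/\gamma'}$ for Poisson laws. Hence $V$ is finite everywhere.

**Univariate Gaussians with unknown mean and variance.** Distinct Gaussian densities are linearly independent over the polynomials, as one sees by comparing their growth as $y\to+\infty$. This gives the linear independence in B1, and identifiability of finite mixtures. The smoothness in B1 is standard. Condition B2 holds for any $\gamma$ of sufficiently small variance.

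For B3, let $(h_k)$ be a convergence determining sequence of bounded continuous functions. Suppose that (2.1) fails, for some $\eta>0$, for every $h=m(h_1,\dots,h_m)$. Then there are $K$-component mixtures that converge weakly to the true marginal law, while $\sum_jw_j\delta(\gamma_j)^2>\eta$.

Along a subsequence the weights converge. Components with positive limiting weight are tight, so along a further subsequence they converge to Gaussian laws or point masses. Point masses are excluded because the true marginal has no atoms. Identifiability then forces $\delta(\gamma_j)\to0$ for these components. Hence $\sum_jw_j\delta(\gamma_j)^2\to0$, a contradiction.
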